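\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}
\title{Analysis of Error-Driven Featuring without Foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Error-Driven-Featuring, a new feature may be added only when the current features cannot fit the training set. Meek, Simard and Zhu showed that a linear classifier on $d$ features can be taught this way with $2(d+1)$ labels, by a teacher who knows in advance which features will be added. We ask what it costs not to know. For deterministic teachers, the worst-case number of labels spent before the last feature is exactly $d(d+1)/2+1$. Against a fixed but unknown sequence of features, a randomized teacher needs only $O(d\log^3 d\cdot\log n\cdot\log(n\mu))$ labels, where $n$ is the number of objects and $\mu$ is a standard measure of how nearly separable the classes are before the last feature. Over a wide range of $n$ and $\mu$, this is optimal up to factors of $\log d$. If $\mu$ is unrestricted, even randomized teachers need $\Omega(d^{3/2})$ labels on pools of polynomial size.
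\end{abstract}

\section{Introduction}

Meek, Simard and Zhu (2016) proposed the Error-Driven-Featuring (EDF) pattern for teaching a classifier. The teacher labels objects until the learner makes an error on the training set, and only then adds a feature. Each feature is thus paid for with labels that demonstrate the need for it. For a linear learner they proved that the total payment is small: $2(d+1)$ labels suffice for a minimal sufficient set of $d$ features.

Their teacher begins by finding a few objects that the first $d-1$ features cannot separate, and these objects justify every feature at once. To find them, the teacher must know features that have not yet been added. Yet the case for EDF rests on teachers who do not know which features they will need. We therefore ask: \emph{how many labels does EDF require when labels must be chosen without knowledge of the later features?} Justifying each feature afresh takes order $d^2$ labels. The issue is whether labels can be chosen so that they stay useful.

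Geometrically, this asks for an online form of Carath\'eodory's theorem. The coordinates of $n$ points are revealed one at a time. After each coordinate we must hold a subset whose convex hull contains the origin, and we pay for every point that we ever select.

We give three answers. First, a deterministic teacher can reuse exactly one label per feature in the worst case, so its cost is quadratic. It remains quadratic when the pool is small and the classes overlap well. Second, randomization removes almost all of this cost. If the pool size $n$ and the overlap parameter $\mu$ are polynomial in $d$, then $d\cdot\mathrm{polylog}\,d$ labels suffice. Our teacher samples from the contact weights of a smoothed John ellipsoid, and the main step is to show that these weights move little in total as the dimension grows. Third, the factor $\log n\cdot\log\mu$ in our bound is inherent. A lower bound built from expander graphs matches it, and also shows that no bound of the form $d\cdot\mathrm{polylog}\,n$ holds without an overlap assumption.

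\section{Related Work}

The closest work is that of Meek, Simard and Zhu (2016), from which we take the protocol and the learner, and Meek (2016), which bounds the size of a single invalidation set. The former paper observes that invalidation costs can be summed along a path of feature sets and that examples might be reused. As far as we know, that quadratic sum was the best general bound for a teacher who does not know the path. Work on teaching dimension (Goldman and Kearns 1995; Liu, Zhu and Ohannessian 2016) keeps the representation fixed.

Our problem is a special case of online hitting set (Alon et al.\ 2009), because the training set must contain a mistake of every available linear classifier. For VC dimension $d$, Bhore, Gupta and Kumar (2026) obtain competitive ratio $O(d\log n\log(d\,\mathrm{OPT}\log n))$. Since $\mathrm{OPT}$ can be $d+1$ here, that guarantee is again at least quadratic.

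A second related area is coresets. The parameter $\mu$ is due to Munteanu et al.\ (2018). For fixed features, the coresets of Mai, Musco and Rao (2021) preserve non-separability and have size $\tilde O(d\mu^2)$. Our Lemma~\ref{lem:sample} adapts their sampling argument, which descends from Talagrand (1990) and Cohen and Peng (2015). Online coresets (Cohen, Musco and Pachocki 2016; Woodruff and Yasuda 2023) also use log-determinant potentials, but there the objects arrive and the features are fixed.

Our sampling weights are the Lewis weights at the minimizer of the barrier of Lee and Sidford (2019). Nasz\'odi (2016) uses John contact points to choose a few constraints offline. Lee and Sidford (2015) bound the resampling needed when rows are rescaled slowly, whereas in our setting the dimension grows and the center can jump. Lemma~\ref{lem:stable} uses a determinant inequality familiar from Ball (1989). Our lower bound borrows three general ideas: closures in sparse expanding structures (Alekhnovich and Razborov 2003), sketching of sparse vectors (Donoho 2006), and linear programs with widely separated scales (Allamigeon et al.\ 2018).

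\section{Feature Chains, Invalidation Sets and Overlap}

The pool of objects is $X=\{1,\dots,n\}$. The target labels are $y_i\in\{-1,1\}$, and both labels occur. A feature is a function $X\to\real$. Labels are always honest, so we identify a training set with a subset of $X$. The learner returns the maximum margin affine separator of the training set when one exists, and it fits a one-class training set by a constant.

A feature set is \emph{sufficient} if it strictly separates the two classes of $X$. A \emph{chain of length $d\ge2$} is a sequence $f_1,\dots,f_d$ such that, with $F_k=(f_1,\dots,f_k)$, the set $F_d$ is sufficient and $F_{d-1}$ is not. It describes a path in a feature lattice up to the first sufficient set. Redundant features are allowed.

For each $k$, let
\[
a_i^k=y_i\,(1,f_1(i),\dots,f_k(i)),\qquad
V_k=\{(\ip{a_i^k}{w})_{i\in X}: w\in\real^{k+1}\}\subseteq\real^n .
\]
A vector in $V_k$ lists the signed scores that one affine classifier gives to the objects. We have $V_0\subseteq V_1\subseteq\cdots$. A set $T$ is an \emph{invalidation set} for $F_k$ if the learner cannot fit it, that is, if no $v\in V_k$ is positive on all of $T$. By Gordan's theorem, this holds exactly when some nonzero $q\ge0$ supported in $T$ is orthogonal to $V_k$. Equivalently, $0\in\mathrm{conv}\{a_i^k:i\in T\}$. By Carath\'eodory's theorem, every $F_k$ with $k<d$ has an invalidation set of size at most $k+2$.

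The \emph{overlap parameter} of a chain is
\[
\mu=\sup_{0\ne v\in V_{d-1}}\frac{\|v^+\|_1}{\|v^-\|_1}\in[1,\infty],
\]
where $v^+$ and $v^-$ are the positive and negative parts of $v$. It is small when $F_{d-1}$ is far from sufficient. For instance, suppose that $F_{d-1}$ maps $X$ into the unit ball and that the two class hulls share a ball of radius $\rho$ and center $z$. The function $\ip{w}{x-z}+\beta$ has magnitude at most $2\|w\|+|\beta|$ on every object, and it errs by at least $\rho\|w\|+|\beta|$ on some object. Hence $\mu\le 2n/\rho$.

We write $\log$ for the base-two logarithm and $\ln$ for the natural one.

\section{Teaching Protocols and Costs without Foresight}

\subsection{The Protocol and Its Cost}

We divide the work of EDF between a \emph{teacher}, who chooses examples, and a \emph{featurer}, who supplies features. Start with $T=\emptyset$. In stage $k=0,\dots,d-1$, the teacher knows all target labels and the values of $f_1,\dots,f_k$ on all of $X$. It adds objects to $T$, possibly none, until $T$ is an invalidation set for $F_k$. The featurer then reveals $f_{k+1}$.

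The \emph{cost} is $|T|$ at the moment $f_d$ is revealed. At most $d+1$ further labels finish the teaching. Indeed, the proof of Lemma~1 of Meek, Simard and Zhu (2016) gives at most $d+1$ objects that realize the distance between the class hulls, and any training set containing them has the same maximum margin hyperplane as $X$.

An \emph{adaptive} featurer may choose $f_{k+1}$ after seeing $T$. Otherwise the chain is \emph{fixed}: it is unknown to the teacher but independent of the teacher's random choices. Against a deterministic teacher the two cases coincide, since the interaction can be simulated in advance. We count only labels and do not analyze running time.

\subsection{A Randomized Teacher}

Let $p=\log(2n)$. A \emph{stage-$k$ ellipsoid} is a pair $(\sigma,Q)$, where the center $\sigma\in\one+V_k$ has positive entries and $Q$ is a positive semidefinite $n\times n$ matrix with range $V_k$. Its \emph{radii}, \emph{weights} and \emph{value} are
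\[
r_i=\frac{\sqrt{Q_{ii}}}{\sigma_i},\qquad \tau_i=r_i^{\,p},\qquad
G(\sigma,Q)=\frac12\ln\det{}_{V_k}Q-\frac1p\sum_i\tau_i ,
\]
where $\det_{V_k}Q$ is the product of the nonzero eigenvalues of $Q$. The ellipsoid lies in the polyhedron $(\one+V_k)\cap\real^n_{\ge0}$ exactly when all $r_i\le1$. Thus $G$ is a penalized log-volume, and $\tau_i$ is large when the ellipsoid nearly touches the constraint of object $i$.

\begin{algorithm}[ht]
\caption{Ellipsoid-Sampling Teacher}\label{alg}
\begin{algorithmic}
\STATE Draw $U_1,\dots,U_n$ independently and uniformly from $[0,1]$.
\FOR{each stage $k$ in which $F_k$ is not sufficient}
\STATE Let $\tau^k$ be the weights of a stage-$k$ ellipsoid of maximum value, chosen by a fixed rule.
\STATE Set $\lambda_k=2048\ln(2k+2)$ and $S_k=\{i:U_i\le\lambda_k\tau^k_i\}$. If no maximum exists, set $S_k=\emptyset$.
\STATE Add objects of $S_k$ to $T$, stopping as soon as $T$ is an invalidation set for $F_k$.
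\STATE If $S_k$ does not suffice, continue with the objects of a smallest invalidation set for $F_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} needs to know neither $d$ nor $\mu$. It uses the same $U_i$ in every stage, so the chance that object $i$ is ever sampled is governed by $\max_k\tau_i^k$ rather than $\sum_k\tau_i^k$.

\section{Bounding the Cost of Teaching without Foresight}

Table~\ref{tab} summarizes the bounds. All proofs are in the Appendix.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Setting & Worst-case cost & Source\\ \hline
Chain known in advance & $\le d+1$ & Meek et al.\ (2016)\\
Deterministic teacher, or adaptive featurer & $=d(d+1)/2+1$ & Proposition~\ref{prop:det}\\
\quad with $n$ and $\mu$ polynomial in $d$ & $\Theta(d^2)$ & Propositions~\ref{prop:det}, \ref{prop:whole}\\
Randomized teacher, fixed chain & $O(d\log^3d\,\log n\,\log(n\mu))$ & Proposition~\ref{prop:upper}\\
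\quad in the range of Proposition~\ref{prop:tight}(a) & $\Omega(d\log n\log\mu/\log^2d)$ & Proposition~\ref{prop:tight}\\
\quad with $n$ polynomial and $\mu$ unrestricted & $\Omega(d^{3/2})$ & Proposition~\ref{prop:tight}
\end{tabular}
\caption{Labels spent before the last of $d$ features is added.}\label{tab}
\end{table}

\subsection{Deterministic Teachers}

A fresh invalidation set for $F_k$ can need $k+2$ objects. In every stage after the first, the teacher can save one of these, and in the worst case no more.

\begin{proposition}\label{prop:det}
Some deterministic teacher has cost at most $d(d+1)/2+1$ on every chain of length $d$. On a pool of $d^2+2d+2$ objects, an adaptive featurer can force every teacher to pay at least this much.
\end{proposition}

Good overlap does not remove the quadratic cost.

\begin{proposition}\label{prop:whole}
On a pool of $\lfloor d^2/4\rfloor+1$ objects, an adaptive featurer can force every teacher to label the whole pool, using a chain of length $d$ with $\mu\le d^3$.
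\end{proposition}

\subsection{Randomized Teachers}

\begin{proposition}\label{prop:upper}
On every fixed chain of length $d$ with $\mu<\infty$, Algorithm~\ref{alg} has expected cost
\[
O\big(d\log^3d\cdot\log n\cdot\log(n\mu)\big).
\]
\end{proposition}

For the parameters of Proposition~\ref{prop:whole} this is $O(d\log^5d)$, so randomization saves a factor of nearly $d$. The next proposition shows that the dependences on $n$ and $\mu$ must multiply.

\begin{proposition}\label{prop:lower}
There are constants $0<c\le1\le C$ with the following property. For all positive integers $d,L,m$ with $Lm^2\le cd$, there are a labeled pool and a distribution on fixed chains of length $d$, with
\[
\log n\le L+C\log d\qquad\text{and}\qquad\log\mu\le L+Cm\log^2d,
\]
on which every teacher has expected cost at least $c\,dLm$. This holds even if the teacher knows the distribution.
\end{proposition}

Let $\Cost(d,n,\mu)$ be the best expected cost that a randomized teacher can guarantee on fixed chains of length $d$ with at most $n$ objects and overlap parameter at most $\mu$.

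\begin{proposition}\label{prop:tight}
Let $d$ be sufficiently large and let $n\ge d^{2C}$.
\begin{enumerate}
\item[(a)] If $\mu\ge n$, $\log\mu\ge2C\log^2d$ and $\log n\cdot\log^2\mu\le d$, then
\[
\Omega(\log^{-2}d)\ \le\ \frac{\Cost(d,n,\mu)}{d\,\log n\,\log\mu}\ \le\ O(\log^3d).
\]
\item[(b)] If $n\le2^d$, then $\Cost(d,n,\infty)=\Omega(d^{3/2}\sqrt{\log n})$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:upper} says nothing when $\mu=\infty$, which happens, for example, when a nonzero indicator feature in $F_{d-1}$ fires only on positive objects. Part (b) shows that some assumption of this kind is unavoidable. For pools of polynomial size and unrestricted $\mu$, we leave open where the cost lies between $d^{3/2}$ and $d^2$. We have not tried to optimize constants, and $C$ is large.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
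\item Alekhnovich, M., and Razborov, A. 2003. Lower bounds for polynomial calculus: non-binomial case. \emph{Proc.\ Steklov Inst.\ Math.} 242.
\item Allamigeon, X.; Benchimol, P.; Gaubert, S.; and Joswig, M. 2018. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J.\ Appl.\ Algebra Geom.} 2.
\item Alon, N.; Awerbuch, B.; Azar, Y.; Buchbinder, N.; and Naor, J. 2009. The online set cover problem. \emph{SIAM J.\ Comput.} 39.
\item Ball, K. 1989. Volumes of sections of cubes and related problems. \emph{Lecture Notes in Math.} 1376.
\item Bhore, S.; Gupta, A.; and Kumar, A. 2026. Improved online hitting set algorithms for structured and geometric set systems. arXiv:2603.14293.
\item Bollob\'as, B. 1988. The isoperimetric number of random regular graphs. \emph{European J.\ Combin.} 9.
\item Boucheron, S.; Lugosi, G.; and Massart, P. 2013. \emph{Concentration Inequalities}. Oxford University Press.
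\item Cohen, M.~B.; Musco, C.; and Pachocki, J. 2016. Online row sampling. arXiv:1604.05448.
\item Cohen, M.~B., and Peng, R. 2015. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}.
\item Donoho, D. 2006. Compressed sensing. \emph{IEEE Trans.\ Inform.\ Theory} 52.
\item Goldman, S., and Kearns, M. 1995. On the complexity of teaching. \emph{J.\ Comput.\ System Sci.} 50.
\item Lee, Y.~T., and Sidford, A. 2015. Efficient inverse maintenance and faster algorithms for linear programming. arXiv:1503.01752.
\item Lee, Y.~T., and Sidford, A. 2019. Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033.
\item Liu, J.; Zhu, X.; and Ohannessian, H. 2016. The teaching dimension of linear learners. In \emph{ICML}.
\item Mai, T.; Musco, C.; and Rao, A.~B. 2021. Coresets for classification -- simplified and strengthened. arXiv:2106.04254.
\item Meek, C. 2016. A characterization of prediction errors. arXiv:1611.05955.
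\item Meek, C.; Simard, P.; and Zhu, X. 2016. Analysis of a design pattern for teaching with features and labels. arXiv:1611.05950.
\item Munteanu, A.; Schwiegelshohn, C.; Sohler, C.; and Woodruff, D.~P. 2018. On coresets for logistic regression. In \emph{NeurIPS}.
\item Nasz\'odi, M. 2016. Proof of a conjecture of B\'ar\'any, Katchalski and Pach. \emph{Discrete Comput.\ Geom.} 55.
\item Talagrand, M. 1990. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc.\ Amer.\ Math.\ Soc.} 108.
\item Woodruff, D.~P., and Yasuda, T. 2023. Online Lewis weight sampling. In \emph{SODA}.
\end{list}}

\section{Appendix}

Besides elementary convexity, probability and information theory, we use two published results.

\emph{Contraction} (Boucheron, Lugosi and Massart 2013, Theorem 11.6). Let $\eta_i$ be independent uniform signs, let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and let $\Psi$ be convex and nondecreasing. For every bounded set $A\subset\real^n$ containing $0$,
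\[
\E\,\Psi\Big(\sup_{x\in A}\sum_i\eta_i\varphi(x_i)\Big)\le\E\,\Psi\Big(\sup_{x\in A}\sum_i\eta_ix_i\Big).
\]

\emph{Expanders} (Bollob\'as 1988). For every sufficiently large $g$, there is a $40$-regular graph on $g$ vertices in which at least $10|U|$ edges leave every vertex set $U$ with $|U|\le g/2$.

\subsection{Deterministic Teachers}

\begin{proof}[\bf Proof of Proposition~\ref{prop:det}]
\emph{Upper bound.} Stage $0$ takes two labels. In stage $k\ge1$, the polytope $\mathrm{conv}\{a_i^k:i\in X\}\subset\real^{k+1}$ contains $0$. Choose any $o\in T$, and take the largest $t\ge0$ for which $-ta_o^k$ is in the polytope. Since $a_o^k\neq0$, this point lies on a proper face, which has dimension at most $k$. It is therefore a convex combination of at most $k+1$ of the $a_i^k$. These objects and $o$ form an invalidation set. The total cost is at most
\[
N:=2+\sum_{k=1}^{d-1}(k+1)=d(d+1)/2+1 .
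\]

\emph{Lower bound.} Let $n=2N+d$ and $y_i=(-1)^i$. For $1\le k<d$, with $T$ the current training set, the featurer reveals
\[
f_k(i)=i^k+M_k\,y_i\,\one[i\in T].
\]
Here $M_k$ is sufficiently large if $|T|<N$, and $M_k=0$ otherwise. Finally it reveals $f_d=y$.

Fewer than $N$ objects ever have $f_k(i)\ne i^k$ for some $k<d$. The labels of the other objects change sign at least $n-1-2(N-1)>d$ times, so no polynomial of degree at most $d-1$ separates them. Hence $F_{d-1}$ is not sufficient, and we have a chain of length $d$.

Suppose that $|T|<N$ when $f_k$ is revealed, and let $U\subseteq X\setminus T$ have $|U|\le k$. By polynomial interpolation, some linear combination $h$ of $1,f_1,\dots,f_{k-1}$ equals $y$ on $U$. The function $h+f_k/(2n^k)$ has the correct sign on $U$, and also on $T$ if $M_k$ is large. There are finitely many sets $U$, so one $M_k$ works for all of them. Thus stage $k$ needs $k+1$ new labels unless $N$ labels have already been spent. Stage $0$ needs two.
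\end{proof}

The remaining lower bounds use the following way of building chains.

\begin{lemma}\label{lem:rows}
Let the pool consist of a set $P$ of positive objects and one negative object $o$, and let $0<\delta<1$. Let the \emph{rows} $\rho_1,\dots,\rho_{d-1}\in[-1,1]^P$ all be orthogonal to some probability vector $q^*$. For $k<d$, let $f_k=\rho_k$ on $P$, and let $f_k(o)$ be $\delta$ times the mean entry of $\rho_k$. Let $f_d=y$. This is a chain with $\mu\le|P|/\delta$. Every invalidation set for $F_k$, $k<d$, contains $o$ and the support of a probability vector $q$ on $P$ such that $|\ip{\rho_l}{q}|\le\delta$ for all $l\le k$.
\end{lemma}

\begin{proof}
Let $\bar q_o=1$ and $\bar q_i=(1-\delta)q_i^*+\delta/|P|$ for $i\in P$. Then $\bar q\perp V_{d-1}$, so $F_{d-1}$ is not sufficient. Every $v\in V_{d-1}$ satisfies
\[
(\delta/|P|)\,\|v^+\|_1\le\ip{\bar q}{v^+}=\ip{\bar q}{v^-}\le\|v^-\|_1 .
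\]
An invalidation set supports a nonzero $q\ge0$ orthogonal to $V_k$. Orthogonality to $y$ lets us scale it so that $q_o=\sum_{i\in P}q_i=1$. Then $\sum_{i\in P}\rho_l(i)q_i=f_l(o)\in[-\delta,\delta]$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:whole}]
Let $P$ consist of $m=\lfloor d/2\rfloor$ groups of $m'=\lceil d/2\rceil$ objects, and let $\delta=1/(3m)$. The first $m$ rows are the group indicators minus the constant $1/m$. Before each of the next $m'-1$ rows, the featurer marks one labeled, unmarked object in every group. The row is the indicator of all marked objects.

At the end of any stage $k\ge m$, the vector $q$ of Lemma~\ref{lem:rows} has mass at least $2\delta$ on each group and at most $\delta$ on the marked objects. Every group therefore has a labeled, unmarked object. So the marking is always possible, and at the end the one unmarked object of each group is labeled too. Take $q^*$ uniform on these unmarked objects. Then $\mu\le3m^2m'\le d^3$.
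\end{proof}

\subsection{The Randomized Upper Bound}

Throughout this subsection $\mu<\infty$ and $k<d$. We write $D=\dim V_k\le k+1$ and $\nu=1+n\mu$. Note that $p\ge2$.

\begin{lemma}\label{lem:john}
A stage-$k$ ellipsoid $(\sigma,Q)$ of maximum value exists. For any such ellipsoid, write $Q=BB^\top$ with $B\in\real^{n\times D}$, let $u_i$ be the $i$th row of $B$ scaled to unit length, and let $N(z)=\sum_i\tau_i|\ip{u_i}{z}|$. Then:
\begin{enumerate}
\item[(a)] $\sum_i\tau_iu_iu_i^\top=I$, and $\sum_i\tau_iv_i/\sigma_i=0$ for all $v\in V_k$. In particular, $\sum_i\tau_i=D$ and $\tau_i,r_i\le1$.
\item[(b)] $\|z\|_2\le N(z)\le8\sum_i\tau_ir_i\ip{u_i}{z}^-$ for all $z\in\real^D$.
\item[(c)] $1/(9n)\le\sigma_i\le\nu$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any stage-$k$ ellipsoid, $v=\sigma-\one\in V_{d-1}$ has $\|v^-\|_1\le n$, so $\sigma_i\le\nu$. Since $r^p/p\ge(r^2-1)/2$, we get
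\[
2G\le\ln\det{}_{V_k}Q-\mathrm{tr}\,Q/\nu^2+n .
\]
On a superlevel set of $G$, the eigenvalues of $Q$ on $V_k$ are therefore bounded away from $0$ and $\infty$. Because $y\in V_k$ has no zero entry, each $Q_{ii}$ is bounded away from $0$. The $\tau_i$ are bounded above, so each $\sigma_i$ is also bounded away from $0$. The superlevel set is thus compact, and a maximum exists.

(a) Every admissible matrix has the form $BAB^\top$ with $A\succ0$. Passing from $Q$ to this matrix multiplies the determinant by $\det A$ and multiplies $Q_{ii}$ by $u_i^\top Au_i$. Differentiating $G$ at $A=I$ gives the first identity. Differentiating in $\sigma$ along $v$ gives the second.

(b) By (a), $\|z\|_2^2=\sum_i\tau_i\ip{u_i}{z}^2\le\|z\|_2N(z)$. For $v=Bz$ we have $v_i/\sigma_i=r_i\ip{u_i}{z}$, so (a) also gives
\[
\sum_i\tau_ir_i\ip{u_i}{z}^-=\tfrac12\sum_i\tau_ir_i|\ip{u_i}{z}| .
\]
Indices with $r_i<1/2$ have $\tau_i<1/(2n)$, so they contribute at most $\|z\|_2/2\le N(z)/2$ to $N(z)$. The other indices make the right side at least $N(z)/8$.

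(c) Write $v=\one-\sigma=Bz$. Then $r_i\ip{u_i}{z}=1/\sigma_i-1\ge-1$ for all $i$, so (b) gives $\|z\|_2\le8D$. Hence $1/\sigma_i\le1+8D\le9n$.
\end{proof}

\begin{lemma}\label{lem:sample}
The set $S_k$ fails to be an invalidation set for $F_k$ with probability at most $1/(2k+2)$.
\end{lemma}

\begin{proof}
We drop the index $k$. Let $J=\{i:\lambda\tau_i<1\}$, so that every object outside $J$ is in $S$. Define
\[
Z=\sup_{N(z)\le1}\ \sum_{i\in J}\big(\tau_i-\one[i\in S]/\lambda\big)\ip{u_i}{z}^- .
\]
If $S$ is not an invalidation set, some $z$ with $N(z)=1$ has $\ip{u_i}{z}>0$ for all $i\in S$. Lemma~\ref{lem:john}(b) then gives $Z\ge1/8$.

The summands defining $Z$ are independent and centered. Let $\chi=\lambda^{-1}\sum_{i\in S\cap J}\eta_iu_i$, with independent uniform signs $\eta_i$. Symmetrization, followed by contraction with $\varphi(x)=x^-$, gives for $t>0$
\[
\E e^{tZ/2}\le\E\exp\Big(t\sup_{N(z)=1}\ip{\chi}{z}\Big).
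\]
If $N(z)=1$, the numbers $\alpha_j=\tau_j|\ip{u_j}{z}|$ sum to $1$ and satisfy $\alpha_j\le\tau_j$. Also
\[
\ip{\chi}{z}=\sum_j\tau_j\ip{u_j}{z}\ip{u_j}{\chi}\le\sum_j\alpha_j|\ip{u_j}{\chi}| .
\]
By Jensen's inequality, $e^{t\ip{\chi}{z}}\le\sum_j\tau_je^{t|\ip{u_j}{\chi}|}$, and this bound does not depend on $z$. For $t\le\lambda$, the inequality $\cosh x\le1+x^2$ on $[-1,1]$ gives
\[
\E e^{\pm t\ip{u_j}{\chi}}\le\prod_{i\in J}\big(1+\tau_it^2\ip{u_i}{u_j}^2/\lambda\big)\le e^{t^2/\lambda}.
\]
Therefore $\Pr(Z\ge1/8)\le2D\,e^{t^2/\lambda-t/16}$. At $t=\lambda/32$ this equals $2De^{-\lambda/1024}\le1/(2k+2)$.
\end{proof}

The next lemma is the main step. A single potential controls the movement of the weights between any two stages.

\begin{lemma}\label{lem:stable}
There are numbers $\Gamma_0,\dots,\Gamma_{d-1}$ with $\Gamma_{d-1}-\Gamma_0=O(d\log(n\mu))$ such that, for all $j<k$,
\[
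\big\|\sqrt{\tau^k}-\sqrt{\tau^j}\big\|_2^2\le2p\,(\Gamma_k-\Gamma_j),
\]
where square roots are taken entrywise.
\end{lemma}

\begin{proof}
Let $(\sigma,Q)$ be the chosen stage-$k$ maximizer, with weights $\tau=\tau^k$ and value $G_k$. Let $(\sigma',BAB^\top)$ be any stage-$k$ ellipsoid, with weights $\tau'$ and value $G'$. Concavity of the logarithm and Lemma~\ref{lem:john}(a) give
\begin{align*}
\frac1p\sum_i\tau_i\ln\frac{\tau_i'}{\tau_i}
&=\frac12\sum_i\tau_i\ln(u_i^\top Au_i)-\sum_i\tau_i\ln\frac{\sigma_i'}{\sigma_i}\\
&\ge\frac12\sum_i\tau_i\,u_i^\top(\ln A)u_i-\sum_i\tau_i\frac{\sigma_i'-\sigma_i}{\sigma_i}
=\frac12\ln\det A .
\end{align*}
Now $G_k-G'=-\frac12\ln\det A+\frac1p\sum_i(\tau_i'-\tau_i)$. Using $\ln x\le2(\sqrt x-1)$, we obtain
\begin{equation}\label{eq:gap}
p\,(G_k-G')\ge\sum_i\Big(\tau_i'-\tau_i-\tau_i\ln\frac{\tau_i'}{\tau_i}\Big)\ge\big\|\sqrt{\tau'}-\sqrt{\tau^k}\big\|_2^2 .
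\end{equation}

We apply this to a slight thickening of the stage-$j$ maximizer $(\sigma^j,Q^j)$. Let $\Pi$ be the orthogonal projection onto $V_k\cap V_j^\perp$, and let $\varepsilon=1/(9pn^2)$. Then $(\sigma^j,Q^j+\varepsilon^2\Pi)$ is a stage-$k$ ellipsoid. By Lemma~\ref{lem:john}(c), its radii satisfy $r_i^j\le r_i'\le r_i^j+1/(pn)$. Since $r_i^j\le1$, it follows that $0\le\tau_i'-\tau_i^j\le e^{1/n}/n\le2/n$. Consequently
\[
\big\|\sqrt{\tau'}-\sqrt{\tau^j}\big\|_2^2\le2,\qquad G'\ge G_j-(k-j)\ln(1/\varepsilon)-2/p .
\]
Combining these bounds with \eqref{eq:gap} gives
\[
\big\|\sqrt{\tau^k}-\sqrt{\tau^j}\big\|_2^2\le2p\big(G_k-G_j+(k-j)\ln(1/\varepsilon)\big)+8 .
\]
So we may take $\Gamma_k=G_k+k(\ln(1/\varepsilon)+2)$.

The stage-$0$ ellipsoid $(\one,yy^\top/n)$ shows that $G_0\ge-1$. At a maximizer $Q_{ii}\le\sigma_i^2\le\nu^2$, so $G_{d-1}\le(d/2)\ln(n\nu^2)$. This bounds $\Gamma_{d-1}-\Gamma_0$ as claimed.
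\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:upper}]
We use the dyadic argument of Rademacher and Menshov. Let $h=\lceil\log d\rceil$, and let $\mathcal I$ be the set of intervals $[a2^l,(a+1)2^l]\subseteq[0,d-1]$ with integers $a\ge0$ and $0\le l<h$. Each interval $[0,k]$ with $k<d$ splits into at most $h$ members of $\mathcal I$. By the Cauchy--Schwarz inequality,
\[
\max_k\Big(\sqrt{\tau_i^k}-\sqrt{\tau_i^0}\Big)^2\le h\sum_{[j,j']\in\mathcal I}\Big(\sqrt{\tau_i^{j'}}-\sqrt{\tau_i^j}\Big)^2 .
\]
Sum over $i$ and apply Lemma~\ref{lem:stable}. That lemma shows that $\Gamma_k$ is nondecreasing, so the intervals of each length contribute at most $2p(\Gamma_{d-1}-\Gamma_0)$ to the sum. Since $\sum_i\tau_i^0=1$,
\[
\sum_i\max_k\tau_i^k\le2+4h^2p\,(\Gamma_{d-1}-\Gamma_0)=O(d\log^2d\,\log n\,\log(n\mu)).
\]
The chain is fixed, so the weights do not depend on the $U_i$. Hence $\E|\bigcup_kS_k|\le\lambda_{d-1}\sum_i\max_k\tau_i^k$, and $\lambda_{d-1}=O(\log d)$. By Lemma~\ref{lem:sample}, the last line of the loop adds at most $(k+2)/(2k+2)\le1$ label per stage in expectation.
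\end{proof}

\subsection{The Randomized Lower Bound}

\begin{lemma}\label{lem:sketch}
For positive integers $M,t$ and $\gamma=1/(13Mt)$, there is $\Phi\in[-1,1]^{2t\times M}$ such that $\|\Phi x\|_\infty\ge\gamma\|x\|_\infty$ for every $x$ with at most $t$ nonzero entries.
\end{lemma}

\begin{proof}
Choose the entries independently and uniformly from $[-1,1]$. For a fixed $x$ with $\|x\|_\infty=1$, each coordinate of $\Phi x$ has density at most $1/2$. So $\Pr(\|\Phi x\|_\infty\le2\gamma)\le(2\gamma)^{2t}$. At most $(3Mt/\gamma)^t$ such vectors are $t$-sparse with entries in $(\gamma/t)\mathbb Z$. Since $(12Mt\gamma)^t<1$, some $\Phi$ has $\|\Phi x\|_\infty>2\gamma$ for all of them. Rounding any $t$-sparse $x$ with $\|x\|_\infty=1$ to this grid preserves its entries $0$ and $\pm1$, and changes $\Phi x$ by at most $\gamma$ in each coordinate.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
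The pool has $m$ blocks, which the featurer treats in turn for $g$ rounds each. A block encodes a system of constraints on an expander. A teacher who keeps few usable objects in the current block must buy order $g$ new ones in a constant fraction of the rounds. A teacher who keeps order $d$ of them must replace them about $L$ times. We take $g^2$ of order $dL$, so both options cost order $dL$. The blocks have rapidly decreasing mass, so labels in later blocks cannot help.

\medskip\noindent\emph{Step 1: parameters and objects.}
Let
\[
b=\lfloor\sqrt{d/(400L)}\rfloor,\quad g=Lb,\quad s=gb,\quad K=35g^2,\quad w=101gK^{22},\quad W=w^{21}.
\]
If $c$ is small enough, then $g$ is large and $b\ge20m$. Hence
\[
20gm\le s,\qquad d/1600\le s\le d/400,\qquad g^2=Ls .
\]
Fix a $40$-regular expander $H$ on $[g]=\{1,\dots,g\}$ as above. It has $20g$ edges. Every vertex set $U$ with $|U|\le g/2$ meets at least $(40+10)|U|/2=25|U|$ of them.

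A \emph{node} is a pair $(v,x)\in[g]\times[W]$, and we say that it lies over $v$. A \emph{link} over an edge $uv$ of $H$ is a pair of nodes, one over $u$ and one over $v$. The positive objects are all triples $(j,\ell,z)$, where $j\in[m]$ is a block, $\ell$ is a link and $z\in\{0,1\}^L$. The endpoints of an object are those of its link. There is one negative object, and $n\le2^Ld^{O(1)}$.

For each block independently, we draw the following data, omitting the block index.
\begin{itemize}
\item Independent uniform strings $\omega\in[W]^g$ and $\zeta\in\{0,1\}^L$.
\item A set $\Lambda$ of links. It contains the $20g$ \emph{planted} links $\{(u,\omega_u),(v,\omega_v)\}$, $uv\in H$, and each other link independently with probability $1/w$.
\end{itemize}
The \emph{planted objects} of the block are those with a planted link and with $z=\zeta$.

\medskip\noindent\emph{Step 2: the chain.}
For a vector $q$ on the positive objects, let $q(j,a,e)$ be its total on the objects of block $j$ that lie over the edge $e$ and have endpoint $a$. Define a matrix $R$ so that $Rq$ lists the differences
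\[
q(j,a,e)-q(j,a,e'),
\]
one for each block $j$, node $a=(v,x)$ and unordered pair of edges $e,e'$ at $v$. It has $M=d^{O(1)}$ rows. Each column has $78$ nonzero entries, all $\pm1$. Take $\Phi$ and $\gamma$ from Lemma~\ref{lem:sketch} with $t=156s$. Set
\[
h=\lceil25\ln g\rceil,\qquad\varepsilon=\frac{\gamma\,(2s)^{-h}}{1248\,s},\qquad
\pi_j=\frac{\varepsilon^j}{20g\sum_{l=1}^m\varepsilon^l},\qquad\delta=\varepsilon\pi_m .
\]
We apply Lemma~\ref{lem:rows} to the following rows, in this order.
\begin{enumerate}
\item For each block $j$ and edge $e$, the indicator of the objects of block $j$ over $e$, minus the constant $\pi_j$.
\item The $312s$ rows of $\Phi R/78$.
\item For $j=1,\dots,m$ in turn, one row for each \emph{round} $k=1,\dots,g$. In round $k$, the object $(j,\ell,z)$ becomes \emph{dead} if $\ell\notin\Lambda$, or if $\ell$ has an endpoint $(k,x)$ with $x\ne\omega_k$, or if $z$ differs from $\zeta$ in bit $\lceil k/b\rceil$. Dead objects stay dead, and all others are \emph{live}. The row is the indicator of all dead objects.
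\end{enumerate}
A round includes the stage that follows its row. There are at most $314s\le d-1$ rows, and we pad with zero rows to reach $d-1$. After its $g$ rounds, a block's only live objects are its planted objects.

Let $q^*$ put mass $\pi_j$ on each planted object of block $j$. It is a probability vector orthogonal to every row, so we obtain a chain of length $d$. The chain does not depend on the teacher. Since $\delta\ge\varepsilon^m/(40g)$ and $\log(1/\varepsilon)=O(\log^2d)$, we have $\log\mu\le L+O(m\log^2d)$.

Now fix a teacher and a block $j$. Let $Y$ be the number of objects of this block that are labeled before $f_d$ is revealed. We show that $\E Y\ge g^2/700$. Summing over the blocks then gives expected cost at least $mLs/700=\Omega(dLm)$, as required.

\medskip\noindent\emph{Step 3: a closure of the labeled objects.}
For a set $A$ of nodes, let $\Lambda[A]$ be the number of links of $\Lambda$ with both endpoints in $A$. Call $\Lambda$ \emph{sparse} if $\Lambda[A]\le22|A|+20g$ whenever $|A|\le K$. A violating set of size $a$ spans at least $22a$ unplanted links. Hence
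\[
\Pr(\Lambda\text{ is not sparse})\le\sum_{a=1}^K(gW)^a\binom{a^2}{22a}w^{-22a}\le\sum_{a\ge1}\Big(\frac{gK^{22}}{w}\Big)^a=\frac1{100}.
\]

We define a set $B_k$ of nodes just before round $k$. If $\Lambda$ is not sparse, or if more than $g^2$ objects of the block are already labeled, put $B_k=\emptyset$. Otherwise, consider all sets $B$ of at most $K$ nodes that contain the endpoints of the block's labeled objects. Let $B_k$ maximize $\Lambda[B]-24|B|$ among them, with ties broken by a fixed rule. There are at most $2g^2$ such endpoints, so
\[
-48g^2\le\Lambda[B_k]-24|B_k|\le20g-2|B_k| .
\]
Thus $|B_k|\le34g^2\le K-g$. In this case maximality gives
\begin{equation}\label{eq:closed}
\Lambda[B_k\cup A]-\Lambda[B_k]\le24|A|\qquad\text{whenever }|A|\le g .
\end{equation}

\medskip\noindent\emph{Step 4: many rounds leave the closure.}
Call round $k$ \emph{surprising} if $\Lambda$ is sparse and $(k,\omega_k)\notin B_k$. We write $\Ent$ for entropy in nats.

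Given $\omega$, the law of $\Lambda$ has Kullback--Leibler divergence $20g\ln w$ from the law with nothing planted. The mutual information between $\omega$ and $\Lambda$ is therefore at most $20g\ln w$. Since $\Ent(\omega)=21g\ln w$, we get $\Ent(\omega\mid\Lambda)\ge g\ln w$.

Let $\Xi$ consist of the teacher's coins, the string $\zeta$ and the data of the other blocks. It is independent of $(\omega,\Lambda)$. The set $B_k$ has at most $K$ nodes and is determined by $\Xi$, $\Lambda$ and $\omega_1,\dots,\omega_{k-1}$. The chain rule and Fano's argument give
\[
g\ln w\le\sum_{k=1}^g\Ent(\omega_k\mid\Xi,\Lambda,\omega_{<k})
\le g\ln(2K)+21\ln w\sum_{k=1}^g\Pr\big((k,\omega_k)\notin B_k\big).
\]
As $2K\le\sqrt w$, the last sum is at least $g/42$. The expected number of surprising rounds is thus at least $g/42-g/100\ge g/100$.

\medskip\noindent\emph{Step 5: surprising rounds are expensive.}
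We claim that in a surprising round $k$, at least one of the following holds.
\begin{enumerate}
\item[(i)] More than $g^2$ objects of block $j$ were labeled before the round.
\item[(ii)] At least $g/4$ objects of block $j$ are labeled during the round.
\item[(iii)] At the end of the round, more than $s$ objects of block $j$ are both labeled and live.
\end{enumerate}
Suppose that all three fail. Then \eqref{eq:closed} applies. At the end of the round, take $q$ from Lemma~\ref{lem:rows}. Let $q'$ be its restriction to the live objects of blocks $1,\dots,j$. The rows of the first and third kinds, together with $\delta\le\varepsilon\pi_j$, give
\[
\|q-q'\|_1\le\delta+\sum_{l>j}20g(\pi_l+\delta)\le(2s+1)\varepsilon\pi_j .
\]
The rows of the second kind then give $\|\Phi Rq'\|_\infty\le78(\delta+\|q-q'\|_1)\le312s\varepsilon\pi_j$. The support of $q'$ has size at most $20gm+s\le2s$, so $Rq'$ is $t$-sparse. Put $\theta_l=\frac12\pi_j(2s)^{-l}$. Lemma~\ref{lem:sketch} and the choice of $\varepsilon$ yield
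\begin{equation}\label{eq:consistent}
\|Rq'\|_\infty\le\theta_h/2 .
\end{equation}

For $0\le l\le h$, let $A_l$ be the set of nodes $a\notin B_k$ such that $q'(j,a,e)\ge\theta_l$ for some $e$. These sets increase with $l$. Each of their nodes is an endpoint of an object of block $j$ labeled during this round, so $|A_l|<g/2$.

Let $e$ be an edge at $k$. The live objects of block $j$ over $e$ have mass at least $\pi_j-2\delta\ge\theta_0$, and all of them have endpoint $(k,\omega_k)$. The round is surprising, so $(k,\omega_k)\in A_0$.

Now let $l<h$, let $a=(v,x)\in A_l$, and let $e$ be any edge at $v$. By \eqref{eq:consistent}, $q'(j,a,e)\ge\theta_l/2$. At most $s$ objects share this mass, so one of them has mass at least $\theta_{l+1}$. That object is live, so its link is in $\Lambda$. The link joins $a$ to a node of $B_k\cup A_{l+1}$. It therefore lies inside $B_k\cup A_{l+1}$ but not inside $B_k$.

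Let $n_v$ be the number of nodes of $A_l$ over $v$. Over each edge $uv$ we have found at least $\max(n_u,n_v)$ distinct links of this kind. The sets $U_i=\{v:n_v\ge i\}$, $i\geq1$, have size less than $g/2$. By \eqref{eq:closed} and expansion,
\[
24|A_{l+1}|\ge\sum_{uv\in H}\max(n_u,n_v)=\sum_{i\ge1}\#\{\text{edges meeting }U_i\}\ge25\sum_{i\ge1}|U_i|=25|A_l| .
\]
Hence $|A_h|\ge(25/24)^h\ge g$, which contradicts $|A_h|<g/2$. This proves the claim.

\medskip\noindent\emph{Step 6: counting.}
Case (i) holds in at most $g\,\one[Y>g^2]\le Y/g$ rounds. Case (ii) holds in at most $4Y/g$ rounds.

For case (iii), divide the block's rounds into $L$ consecutive groups of $b$. Bit $\zeta_l$ is independent of everything the teacher has seen before group $l$. An object that is labeled and live before that group therefore survives its first row with conditional probability at most $1/2$. Once an object is labeled, the conditional expected number of the block's rounds that end with it labeled and live is at most $b(1+\frac12+\frac14+\cdots)=2b$. So case (iii) holds in at most $2b\,\E Y/s=2\,\E Y/g$ rounds in expectation.

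Steps 4 and 5 now give $g/100\le7\,\E Y/g$, that is, $\E Y\ge g^2/700$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:tight}]
(a) The upper bound is Proposition~\ref{prop:upper}, since $n\le\mu$. For the lower bound, take
\[
L=\lfloor\tfrac12\log n\rfloor,\qquad m=\lfloor\log\mu/(2C\log^2d)\rfloor .
\]
Both are positive, and $Lm^2\le d/\log^4d\le cd$ for large $d$. Moreover, $L+C\log d\le\log n$ and $L+Cm\log^2d\le\log\mu$. Proposition~\ref{prop:lower} gives expected cost $\Omega(d\log n\log\mu/\log^2d)$ on a random admissible chain, and hence on some fixed admissible chain.

(b) Apply Proposition~\ref{prop:lower} with $L=\lfloor\frac c2\log n\rfloor$ and $m=\lfloor\sqrt{cd/L}\rfloor$. Both are positive for large $d$, the pool has at most $n$ objects, and $dLm=\Omega(d^{3/2}\sqrt{\log n})$.
\end{proof}

\end{document}
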